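# A FINITE COVERING PROOF OF A SADDLE POINT THEOREM IN CONE CONSTRAINED NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán, Vera and Mastroeni gave a geometric condition for the Lagrangian of a cone constrained vector problem to have a saddle point whose objective multiplier lies in the quasi interior of the polar of the ordering set. The condition is always necessary. It is sufficient if that polar has interior points in a topology compatible with the duality, or if the closed convex cone generated by the ordering set is locally compact. We prove this theorem in full, treating both cases by one elementary argument: a finite subcover selects finitely many multipliers, and a separation in $\mathbb R^n$ combines them. No cone separation theorem is invoked, and no convex base is constructed in the locally compact case. We also show that, when the generated cone is pointed, the compactness property used in the proof is necessary for the geometric condition to be sufficient for all problems with the given ordering set.

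**Key words.** Saddle point, quasi interior, nonconvex vector optimization, weak compactness.

**Mathematics subject classification.** Primary: 90C29; Secondary: 90C46, 46A22.

## 1. Introduction.

Let $X,Y,Z$ be real Hausdorff locally convex spaces. The data of our problem are a nonempty set $C\subseteq X$, a closed convex cone $Q\subseteq Z$, a nonempty ordering set $S\subseteq Y$, and arbitrary maps $f:X\to Y$, $g:X\to Z$. With $K:=\{x\in C: g(x)\in -Q\}$, one looks for

$$\bar x\in K\quad\text{such that}\quad f(x)-f(\bar x)\notin -S,\qquad \forall x\in K\setminus\{\bar x\}. \tag{1.1}$$

The main theorem of Flores-Bazán, Vera and Mastroeni [4, Theorem 3.5] concerns saddle points of the Lagrangian of (1.1) whose objective multiplier is a quasi interior point of the polar $S^*$. Such a saddle point forces a disjointness condition in the image space $Y\times Z$. The converse holds if $S^*$ has nonempty interior in a compatible topology, or if $D:=\overline{\operatorname{cone}}(\operatorname{co}S)$ is locally compact.

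In [4] the two cases of the converse are deduced from two cone separation theorems of Borwein [2, Propositions 2 and 3]; see also [8, Theorem 3.22]. The customary approach to the locally compact case has two stages. One first shows that a pointed locally compact closed convex cone has a compact convex base, which is a theorem of Klee [10]. One then separates that base from the other cone, as is done for normed spaces in [7, Proposition 2.2].

The proof given here omits the first stage and makes the second finite dimensional. By the bipolar theorem, the disjointness condition says that *each* nonzero point of $D$ is strictly positive for *some* multiplier. Under either hypothesis, the rays of $D$ are spanned by a weakly compact set, which need not be convex. Hence finitely many multipliers suffice, and a separation in $\mathbb R^n$ turns them into one.

The theorem is that of [4], and the devices we combine have precedents. A finite subcover followed by a finite dimensional alternative is the classical treatment of convex inequalities on a compact *convex* set, due to Bohnenblust, Karlin and Shapley [1]; see also Fan, Glicksberg and Hoffman [3]. For a finite dimensional pointed cone, Vladu, Megretski and Rantzer [13, proof of Theorem 2] separate the convex hull of a linear image of its unit vectors. In normed spaces, García-Castaño and Melguizo-Padial [5, Theorem 3.5 and Corollary 3.6] cover a compact set of directions by finitely many cones and obtain a nonlinear separator. Our contribution is to apply the covering directly to the Lagrange multipliers.

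Section 2 contains the notation and two short lemmas. The theorem is stated and proved in Section 3. Section 4, which is not needed for that proof, shows that its compactness condition cannot be relaxed if all problems with a given ordering set are to be covered.

## 2. Preliminary results.

Cones are nonempty and contain the origin. A convex cone $D$ is *pointed* if $D\cap(-D)=\{0\}$; in that case $D\setminus\{0\}$ is convex. For $A\subseteq Y$ we write

$$\operatorname{cone}A:=\bigcup_{t\ge0}tA,\qquad \operatorname{cone}_+A:=\bigcup_{t>0}tA,\qquad A^*:=\{\theta\in Y^*:\langle\theta,a\rangle\ge0,\ \forall a\in A\}.$$

A point $\theta\in S^*$ belongs to the *quasi interior* $\operatorname{qi}S^*$ if $\operatorname{cone}(S^*-\theta)$ is dense in $Y^*$. Density refers to the weak\* topology, although the proofs apply unchanged to any finer vector topology.

The proof of the main theorem uses only the following textbook facts.

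- **(F1)** Bipolar theorem [14, Theorem 1.1.9]: for a nonempty subset $A$ of a locally convex space, $\overline{\operatorname{cone}}(\operatorname{co}A)$ is the set of points at which every element of $A^*$ is nonnegative.
- **(F2)** In $\mathbb R^n$, a compact set has a compact convex hull, and a nonempty compact convex set is strongly separated from any nonempty closed convex set disjoint from it [11, Theorem 17.2 and Corollary 11.4.2].
- **(F3)** Alaoglu's theorem [12, Theorem 3.15]: if $U$ is a neighborhood of $0$ in a topological vector space, the continuous linear functionals bounded by $1$ in absolute value on $U$ form a weak\* compact set.

The first lemma is the heart of the argument.

**LEMMA 2.1.** *Let $T\subseteq Y$ be weakly compact with $\operatorname{cone}_+T$ convex, and let $M\subseteq Y^*$ be a convex cone. Suppose that for each $y\in T$ there is $\theta\in M$ with $\langle\theta,y\rangle>0$. Then some $\theta^*\in M$ is strictly positive on all of $T$.*

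*Proof.* If $T=\emptyset$, take $\theta^*=0$. Otherwise, by compactness, there are $\theta_1,\dots,\theta_n\in M$ such that the weakly open sets $\{y:\langle\theta_i,y\rangle>0\}$ cover $T$. Put

$$\Theta(y):=(\langle\theta_1,y\rangle,\dots,\langle\theta_n,y\rangle).$$

The convex set $\Theta(\operatorname{cone}_+T)$ misses $-\mathbb R^n_+$, hence so does its subset $V:=\operatorname{co}\Theta(T)$. By (F2), $V$ is compact and there is $\alpha\in\mathbb R^n$ with

$$\min_{v\in V}\langle\alpha,v\rangle>\sup_{u\in-\mathbb R^n_+}\langle\alpha,u\rangle .$$

As the supremum is finite, $\alpha\in\mathbb R^n_+$ and the supremum is $0$. Thus $\theta^*:=\sum_i\alpha_i\theta_i\in M$ is strictly positive on $T$. $\square$

From now on $D:=\overline{\operatorname{cone}}(\operatorname{co}S)$. Note that $D^*=S^*$. We consider the condition

$$D\setminus\{0\}=\operatorname{cone}_+T\quad\text{for some weakly compact set }T\subseteq Y. \tag{H}$$

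**LEMMA 2.2.** *Each of the following implies* (H):

- **(c)** *$Y^*$ carries a vector topology $\tau$ whose dual is $Y$, and $\operatorname{int}_\tau S^*\neq\emptyset$;*
- **(d)** *$D$ is locally compact.*

*Proof.* Assume (c). Choose $\theta_0$ and a symmetric $\tau$-neighborhood $U$ of $0$ with $\theta_0+U\subseteq S^*$. Then

$$|\langle u,d\rangle|\le\langle\theta_0,d\rangle,\qquad\forall u\in U,\ \forall d\in D.$$

Since $U$ is absorbing, $\theta_0$ is strictly positive on $D\setminus\{0\}$. The same inequality and (F3) show that the weakly closed set $T:=\{d\in D:\langle\theta_0,d\rangle=1\}$ is weakly compact. This gives (H).

Assume (d). Choose a continuous seminorm $p$ for which $\{d\in D:p(d)\le1\}$ is compact. A compact set contains no ray, so $p>0$ on $D\setminus\{0\}$. The compact set $T:=\{d\in D:p(d)=1\}$ gives (H). $\square$

## 3. Saddle points of the generalized Lagrangian.

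Let $P\subseteq Y$ be a convex cone with $S+P\subseteq S$, and fix $\bar x\in C$. As in [4], set

$$G(x):=(f(x)-f(\bar x),\,g(x)),\qquad \mathcal E_{\bar x}:=G(C)+(P\times Q),$$

$$L(\theta,\lambda,x):=\langle\theta,f(x)\rangle+\langle\lambda,g(x)\rangle .$$

The pair $(\lambda^*,\bar x)$ is a *saddle point* of $L(\theta^*,\cdot,\cdot)$ on $Q^*\times C$ if $\lambda^*\in Q^*$ and

$$L(\theta^*,\lambda,\bar x)\le L(\theta^*,\lambda^*,\bar x)\le L(\theta^*,\lambda^*,x),\qquad\forall(\lambda,x)\in Q^*\times C. \tag{3.1}$$

The translation of (3.1) into the image space is standard (compare [4, Proposition 3.4]). We include its proof.

**LEMMA 3.1.** *Let $\theta^*\in S^*$ and $\lambda^*\in Z^*$. Then $(\lambda^*,\bar x)$ is a saddle point of $L(\theta^*,\cdot,\cdot)$ on $Q^*\times C$ if and only if $\bar x\in K$ and $(\theta^*,\lambda^*)\in\mathcal E_{\bar x}^*$.*

*Proof.* For $\lambda^*\in Q^*$, the left inequality in (3.1) says that $\lambda^*$ maximizes $\langle\cdot,g(\bar x)\rangle$ on the cone $Q^*$. By (F1), this means that $g(\bar x)\in-Q$ and $\langle\lambda^*,g(\bar x)\rangle=0$. Rewriting the right inequality accordingly, we see that the saddle point property amounts to

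$$\bar x\in K,\qquad\lambda^*\in Q^*,\qquad\langle\lambda^*,g(\bar x)\rangle=0,\qquad(\theta^*,\lambda^*)\in G(C)^*. \tag{3.2}$$

For $s\in S$ and $y\in P$ we have $s+ty\in S$ for all $t>0$, whence $\theta^*\in P^*$. So (3.2) implies $(\theta^*,\lambda^*)\in\mathcal E_{\bar x}^*$.

Conversely, let $\bar x\in K$ and $(\theta^*,\lambda^*)\in\mathcal E_{\bar x}^*$. The set $\mathcal E_{\bar x}$ contains $G(C)$ and $\{0\}\times(g(\bar x)+Q)\supseteq\{0\}\times Q$. Hence $(\theta^*,\lambda^*)\in G(C)^*$, $\lambda^*\in Q^*$ and $\langle\lambda^*,g(\bar x)\rangle\ge0$. The last inequality is an equality because $g(\bar x)\in-Q$. Thus (3.2) holds. $\square$

### 3.1. The main result.

**THEOREM 3.2** (cf. [4, Theorem 3.5]). *Let $S\subseteq Y$ be nonempty, let $P\subseteq Y$ be a convex cone with $S+P\subseteq S$, and let $\bar x\in C$. Consider the statements:*

- **(a)** *there are $\theta^*\in\operatorname{qi}S^*$ and $\lambda^*\in Q^*$ such that $(\lambda^*,\bar x)$ is a saddle point of $L(\theta^*,\cdot,\cdot)$ on $Q^*\times C$;*
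- **(b)** *$\bar x\in K$, the cone $D=\overline{\operatorname{cone}}(\operatorname{co}S)$ is pointed, and*

$$\overline{\operatorname{cone}}(\operatorname{co}\mathcal E_{\bar x})\cap\big(-(D\setminus\{0\})\times\{0\}\big)=\emptyset. \tag{3.3}$$

*Then* (a) *implies* (b). *Conversely,* (b) *implies* (a) *whenever* (H) *holds, and in particular under either of the conditions* (c), (d) *of Lemma 2.2. Under* (c), *the multiplier $\theta^*$ can be taken in $\operatorname{int}_\tau S^*$.*

*Proof.* Introduce the convex cone

$$M:=\{\theta\in Y^*:(\theta,\lambda)\in\mathcal E_{\bar x}^*\text{ for some }\lambda\in Z^*\}.$$

By (F1), applied to the points $(-d,0)$, condition (3.3) is equivalent to

$$\forall d\in D\setminus\{0\}\quad\exists\,\theta\in M:\quad\langle\theta,d\rangle>0. \tag{3.4}$$

(a) $\Rightarrow$ (b). Lemma 3.1 gives $\bar x\in K$ and $\theta^*\in M$. If $d\in D$ and $\langle\theta^*,d\rangle=0$, then $\langle\cdot,d\rangle$ is nonnegative on the dense set $\operatorname{cone}(S^*-\theta^*)$, so $d=0$. Hence $\theta^*$ is strictly positive on $D\setminus\{0\}$. This yields both (3.4) and the pointedness of $D$.

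(b) $\Rightarrow$ (a) under (H). Since $D$ is pointed, $\operatorname{cone}_+T=D\setminus\{0\}$ is convex. By (3.4) and Lemma 2.1, there is $(\theta^*,\lambda^*)\in\mathcal E_{\bar x}^*$ with $\theta^*>0$ on $T$.

Let $\eta\in Y^*$. As $T$ is weakly compact, for small $\varepsilon>0$ the functional $\theta^*+\varepsilon\eta$ is nonnegative on $T$, hence on $D$. That is,

$$\theta^*+\varepsilon\eta\in S^*. \tag{3.5}$$

Therefore $\theta^*\in S^*$ and $\operatorname{cone}(S^*-\theta^*)=Y^*$, so $\theta^*\in\operatorname{qi}S^*$. Lemma 3.1 now gives (a).

Under (c), take $\eta=-\theta_0$ in (3.5), where $\theta_0\in\operatorname{int}_\tau S^*$. Then $\theta^*\in\varepsilon\theta_0+S^*\subseteq\operatorname{int}_\tau S^*$. $\square$

### 3.2. Comparison with earlier arguments.

**REMARK 3.3.** In [4], hypothesis (c) is worded for the product space, because Borwein's theorem is applied there. A locally convex topology on $Y^*\times Z^*$ with dual $Y\times Z$ restricts to a topology on $Y^*$ with dual $Y$, by the Hahn–Banach theorem. Our formulation therefore covers that of [4]. The step leading to (3.5), from positivity on a compact set to the algebraic interior of the polar, is well known; see, e.g., [6, Theorem 2.18].

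**REMARK 3.4.** Taken alone, case (c) has a short classical proof by separation in the dual space [8, Theorem 3.22]. To reach case (d) by that method, one must first produce an interior point of $S^*$ in a compatible topology, which is again the problem of finding a base. The saving here is that one lemma settles both cases, and that case (d) needs only (F1) and (F2).

The existence of a compact base is in fact a by-product. Let $D\neq\{0\}$ be pointed and locally compact, and let $T$ be the compact set from Lemma 2.2. For $y\in T$ we have $-y\notin D$, so by (F1) Lemma 2.1 applies with $M=D^*$. The resulting $\theta^*$ gives the convex base

$$\{d\in D:\langle\theta^*,d\rangle=1\}=\{y/\langle\theta^*,y\rangle:y\in T\},$$

which is compact as a continuous image of $T$.

## 4. Necessity of the compactness condition.

The proof above turns on extracting a finite subcover. We now show that the implication (b) $\Rightarrow$ (a), if required for all problems, forces such subcovers to exist. We use Alexander's theorem [9, Chapter 5]: a topological space is compact if every cover by members of a fixed subbase has a finite subcover.

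**PROPOSITION 4.1.** *Fix $Y$ and a nonempty set $S\subseteq Y$ such that $D$ is pointed. Then* (H) *holds if and only if* (b) *implies* (a) *for every choice of $X,Z,C,Q,f,g,\bar x$ and of the convex cone $P$ with $S+P\subseteq S$, the choice $P=\{0\}$ included.*

*Proof.* The "only if" part is contained in Theorem 3.2. For the converse, let $(\psi_i)_{i\in I}$ be a nonempty family in $Y^*$ such that the sets $\{y:\langle\psi_i,y\rangle>0\}$ cover $D\setminus\{0\}$. Take

$$X=C=Y,\quad Z=\mathbb R^I,\quad Q=\mathbb R^I_+,\quad P=\{0\},\quad f(y)=y,\quad g(y)=(-\langle\psi_i,y\rangle)_{i\in I},\quad\bar x=0,$$

where $Z$ has the product topology. Then $\bar x\in K$, and

$$\mathcal E_{\bar x}=\{(y,z):z_i+\langle\psi_i,y\rangle\ge0,\ \forall i\in I\}$$

is a closed convex cone. It contains no point $(-d,0)$ with $d\in D\setminus\{0\}$. So (b) holds, and by hypothesis so does (a).

The multiplier $\lambda^*\in Q^*$ is a finitely supported nonnegative family. The linear function $L(\theta^*,\lambda^*,\cdot)$ has a minimum on $Y$, hence vanishes, and so $\theta^*=\sum_i\lambda_i^*\psi_i$. As seen in the proof of Theorem 3.2, $\theta^*$ is strictly positive on $D\setminus\{0\}$. Consequently, the finitely many sets with $\lambda_i^*>0$ already cover $D\setminus\{0\}$.

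Applying this to the family of all elements of $Y^*$, we obtain a functional $\theta_0$ that is strictly positive on $D\setminus\{0\}$. Put $T:=\{d\in D:\langle\theta_0,d\rangle=1\}$, so that $\operatorname{cone}_+T=D\setminus\{0\}$. The sets

$$\{d\in T:\langle\varphi,d\rangle>c\}=\{d\in T:\langle\varphi-c\theta_0,d\rangle>0\},\qquad\varphi\in Y^*,\ c\in\mathbb R,$$

form a subbase of the weak topology of $T$. By homogeneity and the preceding paragraph, every cover of $T$ by such sets has a finite subcover. Alexander's theorem shows that $T$ is weakly compact, which is (H). $\square$
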